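# Horospherical Networks Need Exponential Width to Approximate a Single Geodesic Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully-connected layer on hyperbolic space can be built from horospheres or from totally geodesic hyperplanes. The horospherical layer is known to be universal, but the cost of this universality has been unknown. We show that the two constructions are exponentially far apart. On a ball of radius $R$ in $m$-dimensional hyperbolic space, a depth-2 horospherical network needs width $(e^R/\varepsilon)^{\Theta(m)}$ to approximate *one* geodesic ReLU neuron within $\varepsilon$, as soon as $e^R/\varepsilon$ exceeds a fixed power of $m$. Up to the constant in the exponent, this is the width needed for the hardest Lipschitz function. The lower bound allows arbitrary activation functions and unbounded weights. It follows that Barron's theorem fails for horospherical networks, and that the maximum of two Busemann functions separates depth 2 from depth 3. The proof lifts a network to a solution of the wave equation and constructs a differential operator that annihilates it. We also prove a corresponding lower bound for the total weight of infinitely wide networks on general noncompact symmetric spaces.

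## 1. Introduction

A Euclidean neuron is a function of the signed distance to a hyperplane. In negative curvature there are two natural substitutes for the hyperplane, and hence two kinds of neuron. Hyperbolic architectures are adopted in the hope of saving parameters, so it matters how many neurons of each kind a given function requires.

**Geodesic Networks.** Ganea et al. (2018) and Shimizu et al. (2021) use the signed distance $d(x,\xi)$ to a totally geodesic hypersurface $\xi$, called a Poincaré hyperplane.

**Horospherical Networks.** Wang (2021) uses the signed distance to a horosphere, that is, a Busemann function, and proves universality on the hyperbolic space $\mathbb H^m$. Sonoda, Ishikawa and Ikeda (2022) define this layer on every noncompact symmetric space, including the manifold of symmetric positive definite (SPD) matrices. They obtain its ridgelet transform and a constructive universality theorem; see also Sonoda et al. (2024). Busemann functions have since been used in classifiers and layers by Fan et al. (2023), Nguyen et al. (2025) and Chen et al. (2026).

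**Expressive Power.** The universality theorems above do not say which functions can be approximated efficiently. In Euclidean space, Barron (1993) showed that a large class of functions is approximated at the rate $N^{-1/2}$ by $N$ neurons, in every dimension. His proof samples an integral representation, and the ridgelet transform supplies such a representation on symmetric spaces. One might therefore expect a horospherical Barron theorem, and comparable power for the two kinds of neuron. We show that both expectations are false.

**Historical Overview.** Lower bounds for sums of arbitrary ridge functions over smoothness classes are due to Maiorov (1999); see Geuchen et al. (2024) for extensions. For explicit targets, Eldan and Shamir (2016) proved an exponential lower bound with unrestricted weights, under a distribution of unbounded support. Daniely (2017) and Safran et al. (2024) treat compact domains with exponentially bounded weights, and Safran (2026) treats larger depths. All of these concern Euclidean neurons. On manifolds, Kratsios and Papon (2022) give upper bounds for deep Euclidean networks composed with exponential charts. We know of no earlier separation between the two hyperbolic layers.

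### Contributions of This Study

1. We determine, up to the constant in the exponent, the horospherical width of one geodesic ReLU neuron (Theorem 4.2). The lower bound also holds in $L^1$, and it holds at constant accuracy on balls of radius $O(\log m)$.
2. We construct measures that annihilate a given network exactly, whatever its activations and weights (Theorem 4.4). This is the main tool.
3. We prove lower bounds on the total weight of networks of any width, including on symmetric spaces of higher rank (Theorem 4.6).

**Remarks on the Scope.** The results concern one hidden layer followed by a linear output. The width theorem is proved for real hyperbolic space. On other symmetric spaces we bound only the total weight. The numerical exponents are explicit but far from optimal.

### Notations

We write $t_+=\max\{t,0\}$. The total variation of a signed measure $\psi$ is $\|\psi\|$, and $\delta_t$ is the Dirac measure at $t$. The closed ball of radius $R$ about the origin $o$ is $Z_R$. A function *vanishes to order $r$* at a point if all its derivatives of order less than $r$ vanish there.

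## 2. Annihilating a Network on Euclidean Space

We first explain the method in the flat case. Consider $f(z,y)=\sum_{j\le N}\sigma_j(z+v_j\cdot y)$ on $\mathbb R\times\mathbb R^{m-1}$. If the weights are unbounded, a test measure that correlates weakly with each neuron gives no information about $f$. We need one that annihilates each neuron exactly.

**Step 1.** Counting dimensions gives a nonzero polynomial $q$ of degree $L=O(mN^{1/(m-1)})$ that vanishes at every $v_j$.

**Step 2.** The differential operator $\partial_z^Lq(\partial_y/\partial_z)$ annihilates $f$. This device is classical in the theory of ridge functions (Diaconis and Shahshahani, 1984; Lin and Pinkus, 1993).

**Step 3.** Apply the transposed operator to a test function that varies rapidly in $z$ and slowly in $y$. The dominant term is $q(0)\partial_z^L$. If $q(0)$ is not small, then $f$ cannot have a kink along $\{z=0\}$.

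In Euclidean space the last step can fail, as it must: the single neuron $z_+$ forces $q(0)=0$. In hyperbolic space, the horospheres tangent to a hyperplane at different points have different centers at infinity. We will find an annihilating operator whose dominant coefficient is a polynomial in the *position* $y$. Prescribing $N$ zeros does not prevent such a polynomial from being close to $1$ on most of a cube.

The difficulty is Step 2. Hyperbolic space has no transitive commutative group of translations, and each tangent hyperplane belongs to two horospheres. We handle this by writing a network as the trace of a sum of two waves and annihilating the waves one after the other.

## 3. Geometry of Noncompact Symmetric Space

### 3.1 Composite Distance

We follow Helgason (2008). Let $X=\mathsf G/\mathsf K$ be a symmetric space of noncompact type, with Iwasawa decomposition $\mathsf G=\mathsf{KAN}$. Let $\mathfrak a$ be the Lie algebra of $\mathsf A$, and let $\partial X=\mathsf K/\mathsf M$ be the boundary. For a *normal* $u=k\mathsf M$, the composite distance is determined by
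$$\langle k\mathsf n e^Ho,u\rangle=H\qquad(\mathsf n\in\mathsf N,\ H\in\mathfrak a).$$
Its level sets are the horospheres, which have dimension $\dim\partial X$. In these coordinates $dx=e^{-2\varrho(H)}d\mathsf n\,dH$, where $\varrho$ is half the sum of the positive roots, counted with multiplicity.

### 3.2 Hyperboloid Model

Write $\mathbb H^m=\{(x_0,\boldsymbol x):x_0^2-|\boldsymbol x|^2=1,\ x_0>0\}$. Then $\varrho=(m-1)/2$ and
$$\langle x,u\rangle=-\log(x_0-u\cdot\boldsymbol x),\qquad u\in\mathbb S^{m-1}.$$
The signed distance to the Poincaré hyperplane $\xi_0=\{x_1=0\}$ is $d_0(x)=\operatorname{arsinh}x_1$. Our main target is the $1$-Lipschitz geodesic neuron
$$g_0(x)=d_0(x)_+ .$$

### 3.3 Half-Space Model

Let $m\ge3$ and $n=m-2$. Use coordinates $(z,y,h)\in\mathbb R\times\mathbb R^n\times(0,\infty)$ with metric $(dz^2+|dy|^2+dh^2)/h^2$. Choose them so that $\xi_0=\{z=0\}$ and $o=(0,0,2\sqrt m)$. Then $d_0=\operatorname{arsinh}(z/h)$. A function of $\langle x,u\rangle$ has the form
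$$G\Big(h+\frac{(z-\zeta)^2+|y-v|^2}{h}\Big)\ \text{ if }u=(\zeta,v),\qquad G(h)\ \text{ if }u=\infty.\tag{1}$$

Put $\eta=\log h$ and $\eta_R=\log(2\sqrt m)+1-R$ for $R\ge1$. Let $\nu$ be the uniform probability measure, in the variables $(y,\eta)$, on
$$\Sigma_R=[-1,1]^n\times[\eta_R-\tfrac12,\eta_R].$$
Then $[-1,1]\times\Sigma_R\subset Z_R$. Indeed, each of its points is joined to $o$ by a vertical path of length at most $R-\frac12$ followed by a horizontal path of length at most $\frac12$.

## 4. Expressive Power of the Horospherical Layer

### 4.1 Network Definition

**Definition 4.1.** A *horospherical network of width $N\ge1$* is a function
$$f(x)=\sum_{j=1}^N\sigma_j(\langle x,u_j\rangle),$$
where $u_j\in\partial X$ and the $\sigma_j:\mathfrak a\to\mathbb R$ are arbitrary locally bounded Borel functions. We write $\mathcal N(g;R,\varepsilon)$ for the least width of a network with $\sup_{Z_R}|f-g|\le\varepsilon$.

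Thus the width counts only normals. The definition includes the networks $\sum_jc_j\sigma(a_j\langle x,u_j\rangle-b_j)e^{\varrho\langle x,u_j\rangle}$ of Sonoda et al. (2022), with or without the exponential factor. Every lower bound below applies to them.

### 4.2 Width of a Single Geodesic Neuron

**Theorem 4.2 (Main theorem).** *Let $X=\mathbb H^m$ with $m\ge3$. Let $R\ge1$, $0<\varepsilon\le1$ and $\Lambda=e^R/\varepsilon$. Then*
$$\Big(\frac{\Lambda^{1/150}}{101\,m}\Big)^{m-2}\le\ \mathcal N(g_0;R,\varepsilon)\ \le\sup_{\operatorname{Lip}g\le1}\mathcal N(g;R,\varepsilon)\ \le\ (2m\Lambda)^{2m+2}.$$
*In particular, both middle quantities are $\Lambda^{\Theta(m)}$, with absolute constants, when $\Lambda\ge(101m)^{300}$.*

The lower bound comes from the following average-case estimates. Put
$$b_N=100\,m\,N^{1/(m-2)}.$$

**Theorem 4.3.** *Let $m\ge3$ and let $B\ge b_N$ be an integer. There are probability measures $P$ on $Z_1$ and $P_R$ on $Z_R$, depending only on $m,B,R$, such that every network $f$ of width $N$ on $\mathbb H^m$ satisfies the following.*

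1. *If $g$ is Borel and $\frac1{10}g_0\le g\le10|d_0|$ on $Z_1$, then $\|f-g\|_{L^1(P)}\ge B^{-50}$.*
2. *If $R\ge100\log B$, then $\|f-g_0\|_{L^1(P_R)}\ge R/4$.*

The constant function $R/2$ approximates $g_0$ within $R/2$. So on a ball of radius $C\log m$, with $C$ a large absolute constant, even $m^{m-2}$ horospherical neurons improve on a constant by at most a factor of two. Both theorems are proved in Appendix A.3.

### 4.3 Annihilating Measure

**Theorem 4.4.** *Let $m\ge3$ and $R\ge1$. Let $B\ge b_N$ be an integer and put $\kappa=B^{-26}$. For any normals $u_1,\dots,u_N$ there is a smooth function $W_0:\Sigma_R\to[0,1]$ with*
$$\int(1-W_0)\,d\nu\le\frac{b_N}{8B}$$
*and with the following property. Let $\psi$ be a finite signed measure on $[-\kappa,\kappa]$ that annihilates the polynomials of degree less than $B^3$. Then there is a function $r$ with $|r|\le64B^{-24}\|\psi\|$ such that the measure*
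$$\mu=\psi\otimes(W_0\nu)+r\cdot\Big(\frac{dz}{2\kappa}\otimes\nu\Big)\quad\text{on }[-\kappa,\kappa]\times\Sigma_R$$
*annihilates every network with these normals.*

The proof is given in Appendices A.1 and A.2. One consequence is a regularity property that no choice of weights can destroy.

**Corollary 4.5.** *For a network $f$ of width $N$, put $\bar f(z)=\int f(z,\cdot)\,d\nu$. Then, for $|z|,|z'|\le\frac12$,*
$$|\bar f(z)-\bar f(z')|\le300\,m\,N^{1/(m-2)}\,|z-z'|^{1/40}\sup_{Z_R}|f|.$$

### 4.4 Total Weight of Continuous Networks

A *continuous network* is an integral $f(x)=\int\sigma_\omega(\langle x,u_\omega\rangle)\,d\gamma(\omega)$ against a signed measure $\gamma$. Its *total weight* on $Z_R$ is
$$V=\int\sup_{x\in Z_R}|\sigma_\omega(\langle x,u_\omega\rangle)|\,d|\gamma|(\omega).$$
This is the $L^1$ norm of the parameter distribution after the neurons are normalized. It controls the error of the sampling argument behind Barron's theorem.

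**Theorem 4.6.**

1. *Let $X$ be a symmetric space of noncompact type with $n_X=\dim\partial X\ge5$, and let $s_o$ be the geodesic symmetry at $o$. Fix a regular $a\in\mathfrak a^*$ and $u\in\partial X$, and put $\beta=a\langle\cdot,u\rangle$. There is $c>0$ such that, for all small $\varepsilon$, every continuous network within $\varepsilon$ of $\max\{\beta,\beta\circ s_o\}$ on $Z_1$ has*
$$V\ge c\,\varepsilon^{2-n_X/2}.$$
2. *There is an absolute constant $c>0$ with the following property. For $m\ge3$ and $a,R\ge1$, every continuous network within $1/8$ of $\tanh(a\,d_0)$ on $Z_R\subset\mathbb H^m$ has*
$$V\ge c\exp\big(c\min\{m,\,ae^R\}\big).$$

The function $\beta\circ s_o$ is linear in the composite distance for the opposite normal. So the target in the first part is the maximum of two linear neurons. The second part gives exponential growth at moderate parameters, where the lower bound of Theorem 4.2 is trivial. The proof is given in Appendix A.4.

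## 5. Examples

### 5.1 Failure of Barron's Theorem

Let $\boldsymbol p=\boldsymbol x/(1+x_0)$ be the Poincaré coordinates. The functions $(p_1)_+$ and $|p_1|$ satisfy the hypothesis of Theorem 4.3(1). Hence a single *Euclidean* ReLU neuron already requires exponential width at accuracy $m^{-C}$. The same holds in Lorentz, Klein and normal coordinates.

Barron's own class behaves no better. It consists of the functions $\int e^{i\omega\cdot\boldsymbol p}dF(\omega)$ with $\int|\omega|\,d|F|\le1$. Truncate the cosine series of $|p_1|$ on $[-1,1]$ after $2B^{50}$ terms. The truncation error is at most $B^{-50}/2$, and the result has $\int|\omega|\,d|F|=O(\log B)$. After normalizing, and taking $B=\lceil b_N\rceil$, we obtain a member of Barron's class whose $L^1(P)$ distance from all networks of width $N$ is at least
$$c\,m^{-51}N^{-51/(m-2)}.$$
Euclidean networks achieve $O(N^{-1/2})$ on this class for every probability measure on the ball (Barron, 1993).

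### 5.2 Depth Separation with Two Normals

In Euclidean space, the maximum of two linear functions is a sum of two ridge functions. In $\mathbb H^m$ we have
$$\langle x,u\rangle-\langle x,-u\rangle=2\operatorname{artanh}(u\cdot\boldsymbol x/x_0).\tag{2}$$
For $u=e_1$, the positive part of (2) lies between $g_0$ and $2|d_0|$ on $Z_1$. It differs from $\max\{\langle x,e_1\rangle,\langle x,-e_1\rangle\}$ by one neuron. Therefore every network of width $N$ has uniform error at least $\lceil b_{N+1}\rceil^{-50}$ for this maximum. A depth-3 network computes it exactly with a number of neurons independent of $m$.

### 5.3 SPD Manifold

The proof of Theorem 4.6(1) applies without change to $GL(m,\mathbb R)/O(m)$. Here $s_o(x)=x^{-1}$ and $n_X=m(m-1)/2$. If $m\ge4$ and $a\in\mathbb R^m$ has distinct entries, then $\max\{a\cdot\langle x,u\rangle,\,a\cdot\langle x^{-1},u\rangle\}$ requires total weight at least $c\,\varepsilon^{2-m(m-1)/4}$.

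## 6. Discussion

**Comparison to Geodesic Networks.** When activations are free, the separation goes in one direction only. Let $\xi_T$ be the hyperplane with $\sinh d(x,\xi_T)=x_0\sinh T-u\cdot\boldsymbol x\cosh T$. Then $T-d(x,\xi_T)\to\langle x,u\rangle$ locally uniformly as $T\to\infty$. So every horospherical network with continuous activations is a limit of geodesic networks with biases and the same width. Moreover, every Euclidean neuron in the coordinates $\boldsymbol x$ is a function of some $d(x,\xi)$, so Barron's theorem does hold for such geodesic networks.

**Comparison to Deeper Horospherical Models.** By (2), every Euclidean neuron in Klein coordinates is a function of the difference of two Busemann functions. Letting each neuron read two normals therefore restores Barron's theorem. In particular, our results do not conflict with the good performance of Busemann layers inside deep models reported by Chen et al. (2026).

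**Width versus Total Weight.** A large total weight does not imply a large width. The proof of Theorem 4.6(2) uses only $|u|\le1$, so it also covers radial neurons, which are functions of $x_0-u\cdot\boldsymbol x$ with $|u|<1$. Yet $k+1$ radial neurons centered on the $x_1$-axis span all polynomials in $x_1$ of degree at most $k$. They approximate $g_0$ with width $O(\Lambda)$, by cancellation between large weights. Theorem 4.4 shows that horospherical networks admit no such cancellation.

The exact constant in the exponent of Theorem 4.2 remains open, as does a width bound with unrestricted weights on the other symmetric spaces.

## Appendix A. Proofs

**Standard Facts.** A polynomial $p$ of degree $k$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'|\le k^2$ there (Markov), and $|p'|\le2k$ on $[-\frac12,\frac12]$ (Bernstein).

We also use Ehrenpreis cutoffs. Given an interval, a margin $\epsilon$ and an integer $k\ge1$, there is a smooth $w$ supported in its interior with
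$$0\le w\le1,\qquad w=1\text{ at distance}\ge\epsilon\text{ from the ends},\qquad|w^{(j)}|\le(4k/\epsilon)^j\quad(j\le k).\tag{3}$$
To construct it, shorten the interval by $\epsilon/2$ at each end. Convolve its indicator with $k$ centered uniform densities of length $\epsilon/(2k)$ and with a narrow mollifier.

### A.1 A Polynomial with Prescribed Zeros

**Lemma A.1.** *Let $v_1,\dots,v_N\in\mathbb R^n$, and let $r\ge0$ and $\ell\ge1$ be integers. There is a real polynomial $q$, of degree at most $\ell$ in each variable, that vanishes to order $r+1$ at every $v_j$ and satisfies $0\le q\le1$ on $[-1,1]^n$ and*
$$2^{-n}\int_{[-1,1]^n}(1-q)\,dy\le N\binom{n+r}{n}\Big(\frac{\pi}{\ell+1}\Big)^n.$$

*Proof.* Define $J(w)=\big((w_i+w_i^{-1})/2\big)_{i\le n}$ on $(\mathbb C\setminus0)^n$, and let $S=J^{-1}\{v_1,\dots,v_N\}$. This set has at most $2^nN$ points. It is invariant under each inversion $w_i\mapsto1/w_i$ and under $w\mapsto1/\bar w$.

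Let $\mathcal P$ be the space of polynomials in $w$ of degree at most $\ell$ in each variable, with the $L^2$ inner product of the unit torus. Every orthonormal basis of $\mathcal P$ satisfies $\sum|e_\alpha|^2=(\ell+1)^n$ on the torus, because the monomial basis does. The subspace vanishing to order $r+1$ on $S$ has codimension at most $c_0=2^nN\binom{n+r}{n}$. For an orthonormal basis $(e_\alpha)$ of this subspace, put
$$Q(w)=(\ell+1)^{-n}\sum_\alpha e_\alpha(w)\,\overline{e_\alpha(1/\bar w)}.$$
This Laurent polynomial vanishes to order $2r+2$ on $S$. On the torus we have $0\le Q\le1$, and $1-Q$ has mean at most $c_0(\ell+1)^{-n}$.

Averaging over the $2^n$ inversions preserves these properties. The average equals $q\circ J$ for a real polynomial $q$ of degree at most $\ell$ in each variable. In local coordinates, $J$ acts on each variable as the identity or as squaring. Hence $q$ vanishes to order $r+1$ at each $v_j$.

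Finally, $J$ maps Haar measure to the Chebyshev measure on the cube, whose density is at least $\pi^{-n}$. So the integral in the statement is at most $(\pi/2)^nc_0(\ell+1)^{-n}$. ∎

### A.2 Theorem 4.4 (Annihilating Measure)

Note that $B\ge100m\ge300$. It suffices to annihilate the functions (1) for smooth $G$. The image of $\mu$ under each $\langle\cdot,u_j\rangle$ is then the zero measure, which covers Borel activations too.

**Step 1 (Two polynomials).** Write the finite normals as $u_j=(\zeta_j,v_j)$. Put
$$L=nB,\qquad L'=nB^2,\qquad K=L+L'\le B^3/50.$$
Let $q$ be given by Lemma A.1 with $(r,\ell)=(0,B)$, and let $q'$ be given by it with $(r,\ell)=(3L,B^2)$. Their total degrees are at most $L$ and $L'$. Since $\binom{n+3L}{n}\le(e(1+3B))^n\le(9B)^n$, we have
$$\int(1-q)\,d\nu\le\frac{\pi N^{1/n}}B,\qquad\int(1-q')\,d\nu\le\frac{9\pi N^{1/n}}B.\tag{4}$$

**Step 2 (Lifting a neuron to two waves).** Let $f$ be one of the functions (1) with normal $u_j$. For $s,t>0$, put
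$$F=s^{-\varrho}\,G\Big(t+\frac{(z-\zeta_j)^2+|y-v_j|^2}{s}\Big),\qquad\text{or }F=s^{-\varrho}G(s)\text{ if }u_j=\infty.$$
Let $D=\partial_z^2+\Delta_y$. Since $2\varrho=n+1$, direct differentiation gives
$$(D+4\partial_s\partial_t)F=0.\tag{5}$$
Solutions of this form go back to Bateman (1909), and the conformal relation between the flat and hyperbolic wave equations is classical (Lax and Phillips, 1978).

Let $F'$ be $F$ with $s$ and $t$ exchanged. Then $\Phi=\frac12(F+F')$ solves (5), is symmetric in $(s,t)$, and equals $h^{-\varrho}f$ on $s=t=h$.

**Step 3 (Annihilating both waves).** The vector fields
$$Y_0=\partial_t,\qquad Y_i=y_i\partial_t-\tfrac s2\partial_{y_i}\quad(1\le i\le n)$$
commute with one another. So do their mirror images $Y'_0=\partial_s$ and $Y_i'=y_i\partial_s-\frac t2\partial_{y_i}$. For $q=\sum q_\alpha y^\alpha$, put
$$q[Y]=\sum_\alpha q_\alpha Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}Y_0^{L-|\alpha|}.$$
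Define $q'[Y']$ in the same way with $L'$. We claim that
$$q'[Y']\,q[Y]\,\Phi=0.\tag{6}$$

For a finite normal, $Y_iF=v_{j,i}Y_0F$. Hence $q[Y]F=q(v_j)Y_0^LF=0$. For the normal $\infty$, every $Y_i$ annihilates $F$. It remains to treat $F'$.

Give weight $+1$ to $t$ and $\partial_s$, weight $-1$ to $s$ and $\partial_t$, and weight $0$ to $y$ and $\partial_y$. Each $Y_i$ has weight $-1$ and each $Y_i'$ has weight $+1$. Vector fields with affine coefficients are closed under brackets and have weight at most $2$. So bracketing any $Y_i$ four times with fields from the span of the $Y'$ gives zero. By the Leibniz rule, bracketing $q[Y]$ with $3L+1$ such fields gives zero.

If $T_1,\dots,T_{3L+1}$ lie in this span and annihilate $F'$, it follows that
$$T_1\cdots T_{3L+1}\,q[Y]F'=[T_1,[\cdots[T_{3L+1},q[Y]]\cdots]]F'=0.$$
For a finite normal, the fields $Y_i'-v_{j,i}Y_0'$ annihilate $F'$. Expanding $q'$ about $v_j$ shows that every term of $q'[Y']$ contains at least $3L+1$ of them. For the normal $\infty$, every $Y_i'$ annihilates $F'$, and $L'>3L$. This proves (6).

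**Step 4 (Returning to hyperbolic space).** Let $\operatorname{ad}T=[\Delta_y,T]$. Regarding $q$ and $q'$ as multiplication operators, put
$$A_j=\operatorname{ad}^j(q)/j!,\qquad A_i'=\operatorname{ad}^i(q')/i!.$$
From here on $i$ and $j$ are summation indices. For a scalar $c$, the automorphism $\exp(\frac c2\operatorname{ad})$ of the algebra of polynomial differential operators sends $y$ to $y+c\,\partial_y$. The operators $s$ and $\partial_t$ commute with each other and with $y,\partial_y$, so they may be treated as scalars. Therefore
$$q[Y]=\sum_{j\le L}(-\tfrac14)^jA_j\,s^j\partial_t^{L-j},\qquad q'[Y']=\sum_{i\le L'}(-\tfrac14)^iA_i'\,t^i\partial_s^{L'-i}.$$

Let $E=s\partial_s$ and $E'=t\partial_t$. Using $\partial_s^js^j=(E+1)\cdots(E+j)$ and $\partial_sE=(E+1)\partial_s$, and likewise in $t$, we obtain
$$\partial_s^L\partial_t^{L'}q'[Y']q[Y]=\sum_{i,j}(-\tfrac14)^{i+j}A_i'A_j\,p_{ij}\,(\partial_s\partial_t)^{K-i-j},\tag{7}$$
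where
$$p_{ij}=\prod_{l=1}^j(E+K-i-j+l)\prod_{l=1}^i(E'+L'-i+l).$$
On $\Phi$, equation (5) lets us replace $\partial_s\partial_t$ by $-D/4$.

Now put $s=e^{\eta+\tau}$ and $t=e^{\eta-\tau}$. Then $E=\frac12(\partial_\eta+\partial_\tau)$ and $E'=\frac12(\partial_\eta-\partial_\tau)$, and (5) becomes
$$\partial_\tau^2\Phi=(\partial_\eta^2+e^{2\eta}D)\Phi.$$
Each $D^k\Phi$ solves this equation, is even in $\tau$, and equals $e^{-\varrho\eta}D^kf$ at $\tau=0$. Put
$$\mathcal L=(\partial_\eta-\varrho)^2+e^{2\eta}D.$$
Expand $p_{ij}$ in monomials $\partial_\eta^\alpha\partial_\tau^\beta$. Discard those with $\beta$ odd, and replace the others by $(\partial_\eta-\varrho)^\alpha\mathcal L^{\beta/2}$. Call the result $P_{ij}$. Evaluating (6) and (7) at $\tau=0$ gives
$$\mathcal Af=0,\qquad\mathcal A=\sum_{i\le L',\,j\le L}A_i'A_jP_{ij}D^{K-i-j}.\tag{8}$$

The operator $\mathcal A$ is the same for all $N$ normals. Its coefficients do not depend on $z$, and it contains only even powers of $\partial_z$. The $(i,j)$ term has order at most $2K-i-j$ in $\partial_z$. Hence the coefficient of $\partial_z^{2K}$ is $qq'$.

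**Step 5 (Estimating the lower-order terms).** Let $W(y,\eta)$ be the product of the cutoffs (3) for the sides of $\Sigma_R$, with $\epsilon=1/B$ and $k=2K$. Then $\int(1-W)\,d\nu\le(m+2)/B$. Put $W_0=qq'W$. By (4),
$$\int(1-W_0)\,d\nu\le\frac{(10\pi+m+2)N^{1/n}}B\le\frac{b_N}{8B}.$$

Let $\mathcal A^{\mathsf T}(\lambda)$ be the transpose of $\mathcal A$ with respect to $dy\,d\eta$, with $\partial_z$ replaced by $\lambda\in\mathbb C$. We can write
$$\mathcal A^{\mathsf T}(\lambda)W=\sum_{k=0}^K\lambda^{2K-2k}W_k(y,\eta),$$
where $W_0$ is as above. We bound this expression on the circle $|\lambda|=M:=B^{14}$.

For smooth $U$ supported in $\Sigma_R$, put
$$\|U\|_k=\max_{|\alpha|\le k}B^{-7|\alpha|}\sup|\partial^\alpha U|.$$
By (3), $\|W\|_{2K}\le1$. Say that an operator $T$ of order at most $l$ has *size* at most $S$ if $\|TU\|_{k-l}\le S\|U\|_k$ for $l\le k\le2K$. Sizes multiply under composition, as long as the total order is at most $2K$. We need four estimates.

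- **Basic operators.** A first derivative has size at most $B^7$. Let $c(y)$ have degree at most $B^2$ in each variable. By Markov's inequality and the Leibniz rule, multiplication by $c$ has size at most $(1+B^{-3})^{2K}\sup|c|\le2\sup|c|$, with the supremum taken over the cube. Multiplication by $e^{2\eta}$ has size at most $8m$.

- **The operators $A_j$ and $A_i'$.** We have $\operatorname{ad}(c\,\partial^\alpha)=(\Delta_yc)\partial^\alpha+2\sum_l(\partial_lc)\partial_l\partial^\alpha$. So each application of $\operatorname{ad}$ multiplies $\sum_\alpha B^{7|\alpha|}\sup|c_\alpha|$ by at most $nB^8+2nB^{11}\le B^{12}$. Hence $A_j^{\mathsf T}$ has order at most $j$ and size at most $2B^{12j}/j!$. The same holds for $A_i'$, with $i$ in place of $j$.

- **The operator $D$.** The operator $\lambda^2+\Delta_y$ has size at most $M^2+nB^{14}\le M^2(1+1/K)$.

- **The operator $P_{ij}$.** The operator $\partial_\eta+\varrho$ has size at most $2B^7$, and $\mathcal L^{\mathsf T}$ has size at most $4B^{14}+16mM^2\le(BM)^2$. The constants in the factors of $p_{ij}$ lie in $[0,K]$. Hence $P_{ij}^{\mathsf T}$ has order at most $i+j$ and size at most $(B^7+BM/2+K)^{i+j}\le(BM)^{i+j}$.

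Every term of (8) has total order at most $2K$ in $(y,\eta)$. Therefore
$$\sup|\mathcal A^{\mathsf T}(\lambda)W|\le4eM^{2K}\sum_{i,j}\frac{(B^{13}/M)^{i+j}}{i!\,j!}\le12M^{2K}.$$
Cauchy's coefficient estimate gives $|W_k|\le12M^{2k}$.

**Step 6 (The measure).** Let $\psi_0=\psi$, and for $1\le l\le2K$ put
$$\psi_l(z)=\int_{z'\le z}\frac{(z-z')^{l-1}}{(l-1)!}\,d\psi(z').$$
By the moment conditions, $\psi_l$ is supported in $[-\kappa,\kappa]$. Also $|\psi_l|\le(2\kappa)^{l-1}\|\psi\|$. Pair (8) with the compactly supported function $\psi_{2K}\otimes W$ and integrate by parts. This shows that $f$ is annihilated by
$$\mu=\sum_{k=0}^K\psi_{2k}\otimes(W_k\nu).$$
The terms with $k\ge1$ have a density $r$ with respect to $\frac{dz}{2\kappa}\otimes\nu$, and
$$|r|\le12\|\psi\|\sum_{k\ge1}(2\kappa M)^{2k}\le64B^{-24}\|\psi\|.\qquad∎$$

### A.3 Theorems 4.2 and 4.3, and Corollary 4.5

**Step 1 (Finite differences).** Let $\omega$ be a signed measure on $[-\kappa,\kappa]$. With the Legendre polynomials $\mathrm P_k$, put
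$$p(z)=\sum_{k<B^3}(2k+1)\mathrm P_k(z/\kappa)\int\mathrm P_k(z'/\kappa)\,d\omega(z').$$
Then $\psi=\omega-p\,\frac{dz}{2\kappa}$ satisfies the hypothesis of Theorem 4.4. Hence every network $f$ of width $N$ is annihilated by a measure
$$\mu=\omega\otimes(W_0\nu)+\tilde r\cdot\Big(\frac{dz}{2\kappa}\otimes\nu\Big),\qquad|\tilde r|\le\sup|p|+64B^{-24}\|\psi\|.$$
We have $\sum_{k<B^3}(2k+1)=B^6$. On $[-1,1]$ we also have $|\mathrm P_k|\le1$, $|\mathrm P_k'|\le B^6$ and $|\mathrm P_k''|\le B^{12}$. This gives two cases.

**(a)** Let $\omega=\delta_\theta-\delta_0$ with $0<\theta\le B^{-40}$. Then $|p|\le B^{12}\theta/\kappa\le B^{-2}$, so $|\tilde r|\le r_0:=B^{-1}$.

**(b)** Let $\omega=\delta_\theta+\delta_{-\theta}-2\delta_0$ with $\theta=B^{-46}$. Then $|p|\le B^{18}(\theta/\kappa)^2=B^{-22}$, so $|\tilde r|\le r_0:=2B^{-22}$.

In either case, let $\Pi$ be the probability measure proportional to $(|\omega|+r_0\frac{dz}{2\kappa})\otimes\nu$. It does not depend on $f$, and $|\mu|\le(\|\omega\|+r_0)\Pi$. Thus, for every bounded Borel $g$,
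$$\|f-g\|_{L^1(\Pi)}\ge\frac{|\int g\,d\mu|}{\|\omega\|+r_0}.\tag{9}$$
Recall also that $\int W_0\,d\nu\ge7/8$.

**Step 2 (Theorem 4.3).** For the first part, use (b) with $R=1$, and take $P=\Pi$. Put $h_0=2\sqrt m$, so that $e^{-1/2}h_0\le h\le h_0$ on $\Sigma_1$. The hypothesis on $g$ gives
$$g(0,\cdot)=0,\qquad g(-\theta,\cdot)\ge0,\qquad g(\theta,\cdot)\ge\frac{\theta}{11h_0}.$$
It also gives $|g|\le17\kappa/h_0$ on the support of $\mu$. Therefore
$$\int g\,d\mu\ge\Big(\frac7{88}-34B^{-2}\Big)\frac\theta{h_0}\ge\frac\theta{13h_0}.$$
By (9), the error is at least $B^{-46}/(130\sqrt m)\ge B^{-50}$.

For the second part, use (a) with $\theta=B^{-40}$, and take $P_R=\Pi$. We have $g_0(0,\cdot)=0$ and $0\le g_0\le R$. On $\Sigma_R$,
$$g_0(\theta,\cdot)\ge\log(2\theta)-\eta_R\ge R-41\log B\ge0.59R.$$
By (9), the error is at least $(\frac78\cdot0.59-B^{-1})R/(2+B^{-1})\ge R/4$. ∎

**Step 3 (Corollary 4.5).** Let $\theta=|z-z'|>0$. If $\theta^{-1/40}<b_N+1$, the claim follows from the trivial bound $2\sup|f|$. Otherwise take $B=\lfloor\theta^{-1/40}\rfloor\ge b_N$. Translations in $z$ preserve the class of networks, so (a) gives
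$$|\bar f(z)-\bar f(z')|\le\Big(\frac{b_N}{4B}+\frac1B\Big)\sup_{Z_R}|f|\le b_N\theta^{1/40}\sup_{Z_R}|f|.\qquad∎$$

**Step 4 (Theorem 4.2, lower bound).** Suppose a network of width $N$ is within $\varepsilon\le1$ of $g_0$ on $Z_R$. Take $B=\lceil b_N\rceil\le101mN^{1/(m-2)}$. Theorem 4.3(1) gives $1/\varepsilon\le B^{50}$. Theorem 4.3(2) gives $e^R\le B^{100}$, since otherwise the error would be at least $R/4>1$. Hence $\Lambda\le B^{150}$, which is the claim.

**Step 5 (Theorem 4.2, upper bound).** The hyperbolic metric $|d\boldsymbol x|^2-dx_0^2$ is dominated by the Euclidean metric in $\boldsymbol x$. So a $1$-Lipschitz $g$ is a $1$-Lipschitz function of $\boldsymbol x$ on the ball of radius $\sinh R$. Extend it to the circumscribed cube with the same constant.

Its tensor Bernstein polynomial of degree $l$ in each variable has error at most $\sqrt{m/l}\,\sinh R$. Take $l=\lceil m\Lambda^2\rceil$. The error is then at most $\varepsilon$, and the total degree is at most $k=ml$.

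Every polynomial of degree at most $k$ agrees on the hyperboloid with a polynomial of degree at most $k$ annihilated by $\partial_{x_0}^2-\Delta_{\boldsymbol x}$. Such polynomials are spanned by the null powers $(x_0-u\cdot\boldsymbol x)^j$ with $j\le k$ and $u\in\mathbb S^{m-1}$. These are the standard facts about harmonic polynomials; real $u$ suffice because the real null cone is Zariski dense in the complex one.

A basis chosen among the null powers has at most $(k+1)^{m+1}\le(2m\Lambda)^{2m+2}$ elements. Each of them is a function of one $\langle x,u\rangle$. ∎

### A.4 Theorem 4.6 (Total Weight)

**Part 1.** Put $\varphi=\beta-\beta\circ s_o$, so that the target is $\beta\circ s_o+\varphi_+$. Since $\varphi$ is odd under $s_o$, its Hessian at $o$ vanishes. Its gradient at $o$ is $2\nabla\beta(o)$, a regular vector. Constants below may depend on $X$ and $a$.

*Step 1 (Oscillatory integrals over horospheres).* The horosphere $k\mathsf No$ has normal space $\operatorname{Ad}(k)\mathfrak a$ at $o$. Its shape operator in the direction $\operatorname{Ad}(k)H$ has eigenvalues $\alpha(H)$, up to sign, where $\alpha$ runs over the positive roots.

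Suppose $o$ is a critical point of $\varphi$ restricted to this horosphere. Then $\nabla\varphi(o)=\operatorname{Ad}(k)H$ with $H$ regular. The Hessian of the restriction is the corresponding second fundamental form, so it is nondegenerate.

We use stationary phase with parameters (Hörmander, 1990, Theorems 7.7.1 and 7.7.6). Near a noncritical or nondegenerate critical point, an oscillatory integral in $n_X$ variables with frequency $\omega$ is $O(|\omega|^{-n_X/2})$, locally uniformly in smooth parameters. Apply this to the $\mathsf N$-integral in the coordinates $k\mathsf ne^Ho$, with parameters $(k,H)$, and use the compactness of $\mathsf K$. For a smooth $\chi\ge0$ with $\chi(o)>0$ and sufficiently small support, we obtain
$$\Big|\int\chi\,e^{i\omega\varphi}\,\sigma(\langle x,u'\rangle)\,dx\Big|\le C|\omega|^{-n_X/2}\sup_{Z_1}|\sigma(\langle\cdot,u'\rangle)|,\tag{10}$$
uniformly in $u'$ and $\sigma$. We may also assume that $d\varphi\ne0$ on the support of $\chi$.

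*Step 2 (The test measure).* Choose a nonzero even Schwartz function $\psi$ whose Fourier transform is nonnegative and supported in $1\le|\omega|\le2$. Its Schwartz second antiderivative is negative at $0$, so $\int t_+\psi(t)\,dt\ne0$. Put $\mu_\lambda=\lambda\psi(\lambda\varphi)\chi\,dx$.

The image of $\chi\,dx$ under $\varphi$ has a smooth compactly supported density, positive at $0$. Therefore $\|\mu_\lambda\|\le C$, and $|\int\varphi_+\,d\mu_\lambda|\ge c/\lambda$ for large $\lambda$. By Fourier inversion and (10), a normalized neuron has integral at most $C\lambda^{1-n_X/2}$ against $\mu_\lambda$. Since $\beta\circ s_o$ is itself a neuron,
$$c/\lambda\le C\varepsilon+C(V+1)\lambda^{1-n_X/2}.$$
Taking $\lambda=c/(2C\varepsilon)$ proves the claim.

**Part 2.** All constants below are absolute.

*Step 1 (Averaging).* Put $T=\cosh R$. For $p\in[0.9,1]$, $|w|\le0.1$ and $v\in\mathbb S^{m-2}$, consider the point
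$$x=T\,(p,\ w,\ \rho(p,w)v)\in Z_R,\qquad\rho=\sqrt{p^2-w^2-T^{-2}}.$$
Here $\rho\ge0.6$ and $|\partial_p\rho|\le2$. Given $k\ge1$, use (3) to choose a smooth probability density $\chi$ supported in $(0.9,1)$ with $|\chi^{(j)}|\le C(Ck)^j$ for $j\le k$. Let $\tilde f(w)$ be the average of $f(x)$ over $p$ with density $\chi$ and over uniform $v$.

*Step 2 (The average is nearly a polynomial).* Write $u=(u_1,u'')$ and $t=u''\cdot v$. For fixed $v$, a normalized neuron with normal $u$ is a function $G(\omega)$ of
$$\omega=p-u_1w-t\rho(p,w),$$
with $|G|\le1$ on the values attained. By the spherical cap bound, the event $|t|>\frac14$ has probability at most $2e^{-(m-1)/32}$.

If $|t|\le\frac14$, then $\partial_p\omega\ge\frac12$, and we may solve for $p=p(\omega,w)$. The average over $p$ becomes
$$I(w)=\int G(\omega)\,\chi(p(\omega,w))\,\partial_\omega p(\omega,w)\,d\omega.$$
By the analytic implicit function theorem and compactness, $p$ and $\partial_\omega p$ are bounded and holomorphic in $w$ on discs of a fixed radius. To estimate a $k$-th derivative at a point, replace $\chi$ by its Taylor polynomial of degree $k$ there. That polynomial is at most $Ce^{Ck}$ on bounded sets, so Cauchy's estimate gives $|I^{(k)}|\le C^{k+1}k!$.

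By Taylor's theorem, $I$ is within $C2^{-k}$ of a polynomial of degree less than $k$ on a fixed interval $[-c_1,c_1]$. Integrating over $v$ and over the neurons, we obtain a polynomial $Q$ of degree less than $k$ with
$$|\tilde f-Q|\le C(2^{-k}+e^{-m/32})V\quad\text{on }[-c_1,c_1].\tag{11}$$

*Step 3 (The target is not).* Suppose the right side of (11) is at most $\frac18$. Then $Q$ is within $\frac14$ of $\tanh(a\operatorname{arsinh}(Tw))$, so $|Q|\le\frac54$. Put $w_1=\sinh(1/a)/T$. If $aT$ exceeds an absolute constant, then $w_1\le c_1/2$ and
$$Q(w_1)-Q(-w_1)\ge2\tanh1-\tfrac12>1.$$
Bernstein's inequality now gives $k\ge c_2aT$.

Hence, for large $aT$ and $k=\lfloor c_2aT/2\rfloor$, the right side of (11) exceeds $\frac18$. This is the desired bound. For bounded $aT$, the bound follows from $V\ge\sup_{Z_R}|f|\ge\tanh1-\frac18$. ∎
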